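\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\d{\operatorname{d}\!}\def\<{\langle}\def\>{\rangle}
\def\Tr{\operatorname{Tr}}\def\av{\operatorname{av}}
\def\Lin{\operatorname{Lin}}
\def\dag{\dagger}
\def\sH{\mathcal{H}}\def\sE{\mathcal{E}}\def\fam{{\sf F}}
\def\qed{$\,\blacksquare$\par\medskip}
\def\kk{\rangle\!\rangle}\def\bb{\langle\!\langle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Optimal Quantum Learning of a Unitary Transformation for Nonuniform Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A machine that learns an unknown unitary $U$ from $N$ uses gains nothing from a quantum memory, provided that $U$ is drawn uniformly from a group and that the machine is tested on uniformly random inputs. We ask what happens when the inputs are not uniform. For every smooth compact family of unitaries and every nondegenerate input distribution, we find the exact coefficient of the optimal error, which is of order $N^{-2}$. A quantum memory lowers this coefficient if and only if $U\tau U^\dag$ depends on $U$, where $\tau$ is the average input state. The gain is unbounded already for one qubit. For the entanglement fidelity, it amounts to subtracting from the variance of each generator a quarter of its quantum Fisher information. The full gain survives $N^{2-\beta}$ successive retrievals for every $\beta>0$, and is lost beyond $N^2\log N$. We finally find the optimal coefficient for worst-case inputs. For Grover's reflection about an unknown state in dimension $d$, a quantum memory divides it by exactly $(1+\sqrt{d-1})^2/4$.
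\end{abstract}
\maketitle

\section{Introduction}

A quantum memory is expensive, and one would like to know when a classical record can replace it. Consider a user who can call a black box $U$ for $N$ times today, and who must apply $U$ to a new input tomorrow, when the box is gone. Should the user keep a quantum state overnight? Bisio, Chiribella, D'Ariano, Facchini, and Perinotti \cite{learning} proved that there is no need to, if $U$ is drawn uniformly from a compact group. The optimal fidelity is reached by a ``measure-and-rotate'' machine, which estimates $U$ and applies the estimate. They left open the case of unitaries that do not form a group, such as those in Grover's algorithm.

Their theorem has a second hypothesis, which is that tomorrow's input is uniformly random. A learning machine, however, is normally scored on the data that it actually meets. What is the optimal machine when some inputs are more frequent than others, and does it need a quantum memory?

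Let us first see informally why the answer may change. If the input is always the same known state $|\psi\>$, it is enough to store $U|\psi\>$. Suppose instead that the input populates two levels with probabilities $t_1$ and $t_2$, and that their coherence must be preserved. A slightly wrong estimate of $U$ induces the transitions $1\to2$ and $2\to1$ with the same amplitude $a$, at the cost $(t_1+t_2)a^2$. A coherent machine can make the two amplitudes different, and it turns out that only their sum is constrained by the number of examples. Moving the error towards the rarer level lowers the cost to $4t_1t_2a^2/(t_1+t_2)$. Thus a harmonic mean replaces an arithmetic mean.

We prove that this mechanism is optimal, and that at leading order it is the only use of a quantum memory. For any smooth family of unitaries we compute $\lim N^2(1-F)$, with the fidelity $F$ optimized over all adaptive storing circuits and all retrieving channels. A quantum memory lowers the limit exactly when the average output $U\tau U^\dag$ depends on $U$, where $\tau$ is the average input. Hence, for large $N$, the group hypothesis of Ref.~\cite{learning} can be dropped, whereas the hypothesis on the inputs cannot. For example, a completely unknown qubit gate, acting on half of a pure state whose marginal has Bloch vector of length $r$, can be learned with error $(1-r^2)\pi^2/N^2$. With a classical memory the coefficient stays above $5.78$ for every $r$.

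Advantages of a quantum memory are known in other settings: when the examples are replaced by a single rotated spin \cite{mo,mobagan} or by copies of a state \cite{li}, and when the black box is an isometry \cite{isometry}. For two unitaries with uniform inputs there is no advantage \cite{two}, and for smooth families a classical memory already gives error $O(N^{-2})$ \cite{hkot,barycentric}. The work closest to our question is Ref.~\cite{known}, where a description of the input is revealed at the time of retrieval. It gives optimal protocols for one use and repeat-until-success protocols for many uses.

Our coefficients are Dirichlet eigenvalues. Such eigenvalues are familiar from phase estimation and from particular multiparameter models \cite{imai,pi,multi}, from which we borrow the use of band limitation, and from port-based teleportation \cite{pbt}, which is equivalent to the estimation of a completely unknown unitary \cite{onetoone}. The coefficient for a classical memory extends those results, and we derive it as a benchmark. Our main contribution is the optimization of coherent retrieval, which can no longer be reduced to estimation.

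Sec.~\ref{sec:frame} fixes the notation. Sec.~\ref{sec:opt} contains the optimization, for one output copy in Subsect.~\ref{sec:one} and for $M$ copies in Subsect.~\ref{sec:many}. Sec.~\ref{sec:worst} treats worst-case inputs and Grover's reflections, and Sec.~\ref{sec:concl} summarizes the results.

\section{Notation and theoretical framework}\label{sec:frame}

Let $\sH=\mathbb C^d$, $d\ge2$. The unknown unitary belongs to a compact connected smooth submanifold $\fam$ of ${\rm PU}(d)$, of dimension $k\ge1$ and possibly with boundary. Its prior $p$ has a continuous positive density. These data are fixed while $N\to\infty$. In a chart $\theta\mapsto U_\theta\in{\rm SU}(d)$, the generators
\begin{equation}
H_s=\sum_{a=1}^k s_aH_a=-iU_\theta^\dag\,\partial_sU_\theta ,\qquad s\in\mathbb R^k,
\end{equation}
are traceless and Hermitian, and the $H_a$ are linearly independent. Their joint numerical range is
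\begin{equation}
K=\{(\Tr[\rho H_1],\dots,\Tr[\rho H_k]) : \rho\text{ a density matrix}\}.
\end{equation}
It is compact and convex, and contains $0$ in its interior. Its support function $h(s)=\max_{x\in K}s\cdot x$ is the largest eigenvalue of $H_s$.

The input is a unit vector $\psi\in\sH\otimes\sH$, drawn from a known distribution $\nu$. All operators act on the first factor. The second is a reference, with which the input may or may not be entangled. We denote by $\tau$ the average state of the first factor, and define on $\Lin(\sH)$ the Hermitian forms
\begin{equation}
q_\psi(L)=\|(I-|\psi\>\<\psi|)L\psi\|^2,\qquad q(L)=\int q_\psi(L)\d\nu,\qquad \bar q(L)=\frac{q(L)+q(L^\dag)}2 .
\end{equation}
We assume that $\nu$ is \emph{nondegenerate}, namely that $q(L)=0$ only for $L\propto I$. This implies $\tau>0$. It holds for every distribution with a density on the pure states of $\sH$. It also holds for a single purification of any $\tau>0$, in which case the figure of merit is the \emph{entanglement fidelity}. It excludes, for instance, inputs drawn from one orthonormal basis, which the machine could simply measure.

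After purification, any storing circuit \cite{combs} produces a memory state
\begin{equation}
\varphi(U)=V_N(U\otimes I)V_{N-1}\cdots V_1(U\otimes I)\varphi_{\rm in},
\end{equation}
with isometries $V_n$. The formula makes sense for any matrix $A$ in place of $U$, and
\begin{equation}\label{growth}
\|\varphi(A)\|\le\|A\|_\infty^N,\qquad \|\varphi(U)-\varphi(U')\|\le N\|U-U'\|_\infty
\end{equation}
for unitary $U,U'$. A machine with \emph{quantum memory} (type $Q$) applies an arbitrary isometry $W$ from input and memory to $\sH\otimes\sE$, and discards $\sE$. A machine with \emph{classical memory} (type $C$) measures the memory with a POVM $\{P_y\}$, and then applies to the input an arbitrary channel depending on $y$. We may take finitely many outcomes, since grouping outcomes with nearly equal channels changes the performance arbitrarily little. If $\mathcal C_U$ is the retrieved channel, the error is
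\begin{equation}
\epsilon(U)=1-\int\<\psi|U^\dag\,\mathcal C_U(|\psi\>\<\psi|)\,U|\psi\>\d\nu .
\end{equation}
For $X=Q,C$, we denote by $E_X(N)$ the infimum of $\int\epsilon(U)\d p$ over machines of type $X$.

We regard $Z=\sum_jZ_j\otimes|j\>\in\Lin(\sH)\otimes\sE$ as an operator from $\sH$ to $\sH\otimes\sE$, and call it traceless if all $Z_j$ are. We put $\|Z\|^2=\Tr[Z^\dag Z]$, $\<e|Z\>=\sum_j\<e|j\>Z_j$ for $e\in\sE$, and $q(Z)=\sum_jq(Z_j)$, and likewise for $\bar q$. Neither form increases under a contraction of $\sE$. Every machine then has a unique decomposition
\begin{equation}\label{split}
U^\dag W\,(I\otimes|\varphi(U)\>)=I\otimes|e\>+Z,\qquad Z\text{ traceless}.
\end{equation}
One has $\|e\|^2+\|Z\|^2/d=1$ and $\epsilon(U)=q(Z)$. By nondegeneracy, $q(Z)$ and $\|Z\|^2$ bound each other up to constants that depend only on $\nu$.

For Hermitian $H$ and $Y$, expanding the square gives
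\begin{equation}\label{cross}
q(H+iY)=q(H)+q(Y)+\Tr\big[\,i[\tau,H]\,Y\big],\qquad \bar q(H+iY)=q(H)+q(Y).
\end{equation}
The two kinds of memory will be described by the weights
\begin{equation}
w_C(H)=q(H),\qquad w_Q(H)=\min_{Y=Y^\dag}q(H+iY).
\end{equation}
Both are positive definite quadratic forms on traceless Hermitian matrices, and the traceless minimizer $Y[H]$ is linear in $H$. By Eq.~(\ref{cross}),
\begin{equation}\label{equality}
w_Q(H)\le w_C(H),\quad\text{with equality if and only if }[\tau,H]=0 .
\end{equation}
Call $f$ \emph{admissible} if it is real and smooth, has compact support in the interior of $K$, and satisfies $\int f^2\d x=1$. We define the Dirichlet eigenvalues
\begin{equation}\label{lambda}
\lambda_X(U)=\inf_{f\text{ admissible}}\int w_X\big(H_{\nabla f(x)}\big)\d x ,
\end{equation}
which do not depend on the chart. They are continuous in $U$. Indeed, for nearby unitaries the weights agree up to factors $1\pm\eta$, and the sets $K$ contain each other up to dilations by $1\pm\eta$.

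\medskip
{\bf Remark (the weights for the entanglement fidelity).} If $\psi$ purifies $\tau=\sum_it_i|i\>\<i|$, then $q(L)=\sum_{ij}t_j|L_{ij}|^2-|\Tr[\tau L]|^2$. Under the constraint $L+L^\dag=2H$, the minimum is at $L_{ij}=2t_iH_{ij}/(t_i+t_j)$. Hence
\begin{equation}\label{means}
w_C(H)=\sum_{ij}\frac{t_i+t_j}2|H_{ij}|^2-\Tr[\tau H]^2,\qquad
w_Q(H)=\sum_{ij}\frac{2t_it_j}{t_i+t_j}|H_{ij}|^2-\Tr[\tau H]^2 .
\end{equation}
The first is the variance of $H$ in $\tau$. The second is the variance minus a quarter of the quantum Fisher information, a difference studied for other purposes in Ref.~\cite{toth}.

\section{Optimization of learning}\label{sec:opt}

The optimization rests on three facts: \emph{(i)} at the scale $1/N$, every storing circuit defines a probability measure on $K$; \emph{(ii)} this measure fixes the Hermitian part of the error amplitude, whatever the retrieving channel; \emph{(iii)} a coherent retrieval can choose the anti-Hermitian part freely.

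\subsection{The $M=1$ case}\label{sec:one}

We begin with the inequality behind fact \emph{(ii)}. It is akin to the bounds that relate the error of a gate under a conservation law to the Fisher information of the apparatus \cite{tajima}.

\begin{lemma}[Uncertainty relation for the error amplitude]\label{lem:unc}
Let $\mu$ be a probability measure on $K$, and put $\kappa(s)=\int e^{is\cdot x}\d\mu$. Suppose that vectors $v_s\in\sE$ and a traceless $z\in\Lin(\sH)\otimes\sE$ satisfy, for all $s,t\in\mathbb Q^k$,
\begin{equation}\label{limitrel}
\<v_s|v_t\>=\kappa(t-s),\qquad \<v_{-s}|z\>+\<v_s|z\>^\dag=-i\kappa(s)H_s .
\end{equation}
Then $q(z)\ge\lambda_Q$ and $\bar q(z)\ge\lambda_C$.
\end{lemma}

\emph{Proof.} By the first relation, the map $v_s\mapsto e^{is\cdot x}$ identifies the closed span of the $v_s$ with $L^2(\mu)$. The projection of $z$ on this span is a square-integrable traceless matrix function $L(x)=A(x)+iY(x)$, with $A$ and $Y$ Hermitian. Therefore
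\begin{equation}\label{project}
q(z)\ge\int q(L)\d\mu\ge\int w_Q(A)\d\mu,\qquad \bar q(z)\ge\int\bar q(L)\d\mu\ge\int w_C(A)\d\mu .
\end{equation}
The second relation reads $2\int e^{is\cdot x}A\d\mu=-iH_s\int e^{is\cdot x}\d\mu$, and by continuity it holds for all real $s$. Thus $2A\mu=\sum_aH_a\,\partial_a\mu$ as distributions on $\mathbb R^k$. Since the $H_a$ are independent, $A(x)=H_{g(x)}$ for a real vector field $g\in L^2(\mu)$, and $\nabla\mu=2g\mu$.

A measure whose gradient is a finite measure has a density. So $\d\mu=u\d x$, with $u\in W^{1,1}(\mathbb R^k)$ and $\nabla u=2gu$. As $\delta\to0$, the functions $\sqrt{u+\delta}-\sqrt\delta$ converge in $L^2$ to $f=\sqrt u$, and their gradients $gu/\sqrt{u+\delta}$ converge in $L^2$ to $gf$. Hence $f\in W^{1,2}(\mathbb R^k)$, $\nabla f=gf$, and
\[
\int w_X(A)\d\mu=\int w_X(H_{\nabla f})\d x .
\]
The function $f$ is normalized and vanishes outside $K$. Contracting it towards the interior point $0$ and mollifying, we approximate it in $W^{1,2}$ by admissible functions. The last integral is therefore at least $\lambda_X$. \qed

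We now extract the relations (\ref{limitrel}) from an arbitrary sequence of machines. Fix an interior point $\theta_0$ of a chart. Let $B_N$ be the ball of radius $N^{-1/2}$ around it, and let $\av$ denote the uniform average over $\theta\in B_N$.

\begin{lemma}[Local bound on the error]\label{lem:local}
For every sequence of machines of type $X$, the $N$th using $N$ examples,
\[
\liminf_{N\to\infty}N^2\av\epsilon(U_\theta)\ge\lambda_X(U_{\theta_0}).
\]
\end{lemma}

\emph{Proof.} We may assume that the lower limit $\ell$ is finite, and pass to a subsequence that attains it. Below, $H_s$ and $K$ refer to $\theta_0$, so that the generators on $B_N$ are $H_s+O(N^{-1/2})$. We write $\varphi_\theta=\varphi(U_\theta)$ and $\theta'=\theta+s/N$, and we let constants depend on the fixed vector $s$.

A translation by $s/N$ changes $B_N$ by a vanishing fraction of its volume. By the Cauchy--Schwarz inequality, such a fraction contributes $o(1)$ to the average of any function with bounded mean square. In the averages below we can thus require $\theta,\theta'\in B_N$, and shift the variable of integration.

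\emph{Storage.} For $\zeta\in\mathbb C^k$ consider the entire function
\[
\kappa_N(\zeta)=\av\,\<\varphi(U_\theta)|\varphi(U_\theta e^{iH_\zeta/N})\> .
\]
The norm of $e^A$ is at most the exponential of the largest eigenvalue of $(A+A^\dag)/2$. Hence Eq.~(\ref{growth}) gives $|\kappa_N(\zeta)|\le e^{h(-\operatorname{Im}\zeta)}$. By Montel's theorem, a subsequence converges to an entire function $\kappa$ with the same bound and with $\kappa(0)=1$. Since $U_{\theta'}=U_\theta e^{iH_s/N}+O(N^{-3/2})$, Eq.~(\ref{growth}) also gives
\begin{equation}\label{gram}
\av\,\<\varphi_{\theta+s/N}|\varphi_{\theta+t/N}\>\longrightarrow\kappa(t-s),\qquad s,t\in\mathbb R^k .
\end{equation}
So $\kappa$ is positive definite, and by Bochner's theorem $\kappa(s)=\int e^{is\cdot x}\d\mu$ for a probability measure $\mu$. By the Paley--Wiener--Schwartz theorem \cite{hormander}, the bound on $|\kappa|$ forces $\mu$ to be supported in $K$.

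\emph{Retrieval from a quantum memory.} Let $e_\theta,Z_\theta$ be given by Eq.~(\ref{split}), and put $z_\theta=NZ_\theta$. Then $\av q(z_\theta)\to\ell$ and $\av\|z_\theta\|^2=O(1)$. Since $W$ is an isometry,
\begin{align*}
\<\varphi_\theta|\varphi_{\theta'}\>I&=(I\otimes|e_\theta\>+Z_\theta)^\dag\,U_\theta^\dag U_{\theta'}\,(I\otimes|e_{\theta'}\>+Z_{\theta'})\\
&=\<e_\theta|e_{\theta'}\>\Big(I+\frac{iH_s}N\Big)+\<e_\theta|Z_{\theta'}\>+\<e_{\theta'}|Z_\theta\>^\dag+O\big(N^{-3/2}+\|Z_\theta\|^2+\|Z_{\theta'}\|^2\big).
\end{align*}
We take the trace of this identity, and then $N$ times its traceless part. Up to terms whose average norm tends to zero, this gives
\begin{equation}\label{prelimit}
\<e_\theta|e_{\theta'}\>\simeq\<\varphi_\theta|\varphi_{\theta'}\>,\qquad
\<e_\theta|z_{\theta'}\>+\<e_{\theta'}|z_\theta\>^\dag\simeq-i\<\varphi_\theta|\varphi_{\theta'}\>H_s .
\end{equation}
Regard $v^N_s:\theta\mapsto e_{\theta+s/N}$ and the matrix entries of $z^N:\theta\mapsto z_\theta$ as vectors of $L^2(B_N;\sE)$, with normalized measure. For rational $s$ these are countably many vectors, each of bounded norm. Along a diagonal subsequence all their inner products converge. The limits form a positive semidefinite kernel, and so they are the inner products of some $v_s$ and $z$, with $q(z)=\ell$. Averaging Eq.~(\ref{prelimit}), with the shift $\theta\to\theta-s/N$ in the term $\<e_\theta|z_{\theta'}\>$, we obtain Eq.~(\ref{limitrel}). Lemma~\ref{lem:unc} yields $\ell\ge\lambda_Q$.

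\emph{Retrieval from a classical memory.} We construct another solution of Eq.~(\ref{prelimit}), for which $\bar q$ is controlled. Let $W_y$ be an isometric dilation of the channel applied on outcome $y$. Write $U_\theta^\dag W_y=I\otimes|e\>+Z$ with $Z$ traceless, omitting the indices $\theta,y$, and put
\[
T=\<e|Z\>,\qquad D=(T-T^\dag)/2i .
\]
The following estimates are uniform in $W_y$. The condition $W_y^\dag W_y=I$ gives $T+T^\dag=O(\|Z\|^2)$. Since $q(T)\le q(Z)$, we get
\begin{equation}\label{Dbound}
q(D)^{1/2}\le q(Z)^{1/2}+O(q(Z)).
\end{equation}
Differentiating $U_\theta^\dag W_y$ gives $\partial_se=O(\|Z\|)$ and $\partial_sZ=-iH_s\otimes|e\>+O(\|Z\|+N^{-1/2})$. Therefore $\partial_sD=-H_s+O(\|Z\|+N^{-1/2})$.

To discard outcomes with a large error, fix $\delta>0$ and a smooth function $0\le\chi\le1$, equal to $1$ on $[0,\delta^2/2]$ and to $0$ on $[\delta^2,\infty)$. Put $\tilde D=\chi(q(Z))D$. By Eq.~(\ref{Dbound}), $q(\tilde D)\le(1+c\delta)^2q(Z)$, with $c$ independent of $\delta$. Both $1-\chi$ and $\chi'$ vanish for small $Z$, so that $\partial_s\tilde D=-H_s+O_\delta(\|Z\|+N^{-1/2})$. As $Z$ is Lipschitz in $\theta$, integration gives
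\begin{equation}\label{Dstep}
N(\tilde D_{\theta',y}-\tilde D_{\theta,y})=-H_s+O_\delta(\|Z_{\theta,y}\|+N^{-1/2}).
\end{equation}
Now let $a_{\theta,y}=|y\>\otimes\sqrt{P_y}\,\varphi_\theta$, so that $\epsilon(U_\theta)=\sum_y\|a_{\theta,y}\|^2q(Z_{\theta,y})$, and define
\[
e_\theta=\sum_ya_{\theta,y},\qquad z_\theta=iN\sum_y\tilde D_{\theta,y}\otimes a_{\theta,y}.
\]
The first relation in Eq.~(\ref{prelimit}) is now exact. For the second, Eq.~(\ref{Dstep}) and the Cauchy--Schwarz inequality give
\begin{align*}
\<e_\theta|z_{\theta'}\>+\<e_{\theta'}|z_\theta\>^\dag&=iN\sum_y\<a_{\theta,y}|a_{\theta',y}\>(\tilde D_{\theta',y}-\tilde D_{\theta,y})\\
&=-i\<\varphi_\theta|\varphi_{\theta'}\>H_s+O_\delta\big(\epsilon(U_\theta)^{1/2}+N^{-1/2}\big).
\end{align*}
Since $\tilde D$ is Hermitian, $\bar q(z_\theta)=q(z_\theta)\le(1+c\delta)^2N^2\epsilon(U_\theta)$. We pass to the limit as before and use the second inequality of Lemma~\ref{lem:unc}. It gives $(1+c\delta)^2\ell\ge\lambda_C$ for every $\delta>0$. \qed

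We turn to the construction of the machine, assuming for the moment that a rough estimate $U_0=U_{\theta_0}$ is available. Fix $0<\gamma<1/4$ and put $R=N^\gamma$.

\begin{lemma}[Storing and retrieving near a known unitary]\label{lem:machine}
Let $f$ be admissible at $\theta_0$, and let $Y(x)$ be a bounded measurable function with Hermitian values. There is a machine with $N$ examples whose error on the unitary $U=U_{\theta_0+s/N}$ and on the input $\psi$ is
\begin{equation}\label{cost}
\frac1{N^2}\Big[\int q_\psi\big(H_{\nabla f}+ifY\big)\d x+o(1)\Big].
\end{equation}
This holds uniformly in $\psi$, in $|s|\le R/2$, and in $\theta_0$ within compact sets on which $f$ is admissible. For $Y=0$ the machine has a classical memory.
\end{lemma}

\emph{Proof.} For $x\in K$ choose, measurably, a unit vector $\xi_x\in\sH\otimes\sH$ with $\<\xi_x|H_a|\xi_x\>=x_a$. Outside $K$ take any fixed unit vector. The formula $(Jg)(x)=g(x)\,\xi_x^{\otimes N}$ defines an isometry on $L^2(\mathbb R^k)$. The machine prepares $Jf$ and applies $(U_0^\dag U)^{\otimes N}$, obtaining a state $\varphi_U$. These states span a finite-dimensional space, which is all that needs to be stored. Since $U_0^\dag U=I+iH_s/N+O(R^2/N^2)$, we have
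\[
\<\xi_x|U_0^\dag U|\xi_x\>^N=e^{is\cdot x}+O(R^2/N),\qquad x\in K .
\]
With $f_s=e^{is\cdot x}f$, it follows that $\<Jf_s|\varphi_U\>=1+O(R^2/N)$, and so $\|\varphi_U-Jf_s\|=O(R/\sqrt N)$.

Let $S_a=-i\partial/\partial x_a$, and let $\Pi$ be the spectral projector on $|S|\le R$. Define the Hermitian operator
\begin{equation}\label{coupling}
G=\sum_aH_a\otimes S_a\Pi+Y(x)
\end{equation}
on $\sH\otimes L^2(\mathbb R^k)$. We transfer it to the range of $J$, and extend it by zero. Its norm is $O(R)$. The retrieval consists in applying $U_0e^{iG/N}$ to input and memory. We have
\[
U^\dag U_0e^{iG/N}=I+i(G-H_s)/N+O(R^2/N^2),
\]
and the term $I$ produces no error. Therefore $N$ times the square root of the error equals
\begin{equation}\label{amplitude}
\big\|(I-|\psi\>\<\psi|)(G-H_s)\,\psi\otimes f_s\big\|+O(R^2/\sqrt N).
\end{equation}
The projector $\Pi$ can be removed from this expression at the cost $o(1)$, because
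\[
\|S_a(I-\Pi)f_s\|^2\le4\int_{|t|>R/2}|t|^2|\hat f(t)|^2\d t\longrightarrow0 .
\]
Using $S_af_s=e^{is\cdot x}(s_af-i\partial_af)$, we obtain
\[
(G-H_s)\,\psi\otimes f_s=-ie^{is\cdot x}(H_{\nabla f}+ifY)\psi+o(1),
\]
which proves Eq.~(\ref{cost}). For $Y=0$ the gate $e^{iG/N}$ is controlled by the commuting observables $S_a\Pi$, which can be measured before the input arrives. \qed

The two terms in Eq.~(\ref{coupling}) couple the input to conjugate observables of the memory. The first performs measure-and-rotate. The second moves the error between the inputs, and it needs the variable $x$, which a measurement of $S$ destroys.

\begin{theorem}[Optimal error of learning]\label{thm:main}
For $X=Q$ and for $X=C$,
\begin{equation}
\lim_{N\to\infty}N^2E_X(N)=\int_\fam\lambda_X(U)\d p(U).
\end{equation}
\end{theorem}

\emph{Proof.} For the lower bound, a partition of unity reduces the problem to a continuous density $p(\theta)\ge0$ with compact support in the interior of a chart. Let $p_N(\theta_0)$ be its minimum on the ball $B_N$ around $\theta_0$. Exchanging the integrals gives
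\[
\int p(\theta)\,\epsilon(U_\theta)\d\theta\ge\int p_N(\theta_0)\,\av\epsilon(U_\theta)\d\theta_0 .
\]
Since $p_N\to p$ pointwise, the bound follows from Lemma~\ref{lem:local} and Fatou's lemma.

For the upper bound, take $Y=0$ if $X=C$. If $X=Q$, take
\begin{equation}\label{choice}
Y=\frac f{f^2+\delta}\,Y[H_{\nabla f}] .
\end{equation}
Since $\nabla f=0$ almost everywhere on $\{f=0\}$, we have $fY\to Y[H_{\nabla f}]$ in $L^2$ as $\delta\to0$. In both cases, the infimum of $\int q(H_{\nabla f}+ifY)\d x$ is then $\lambda_X$. Fix $\eta>0$. By continuity and compactness, $\fam$ is covered by finitely many compact coordinate neighborhoods, on each of which a single pair $(f,Y)$ is admissible and makes this integral at most $\lambda_X+\eta$.

For the rough estimate we use the following result of Haah, Kothari, O'Donnell, and Tang (Theorem 1.1 and Remark 1.11 of Ref.~\cite{hkot}). With $O(d^2\Delta^{-1}\log(1/\alpha))$ uses, one can estimate any unitary channel within diamond distance $\Delta$, except with probability $\alpha$. We choose $\Delta=R/(N\log N)$ and $\alpha=N^{-3}$, which takes $o(N)$ uses, and let $U_0$ be a point of $\fam$ nearest to the estimate. Except with probability $N^{-3}$, Lemma~\ref{lem:machine} applies to the remaining $N-o(N)$ uses. Thus $N^2\epsilon(U)\le\lambda_X(U)+\eta+o(1)$, uniformly on $\fam$. \qed

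\begin{corollary}[When a quantum memory helps]\label{cor:crit}
If $U\tau U^\dag$ is the same for all $U\in\fam$, then $\lim E_Q(N)/E_C(N)=1$. Otherwise $\lim E_Q(N)/E_C(N)<1$.
\end{corollary}

\emph{Proof.} We have $\partial_s(U\tau U^\dag)=iU[H_s,\tau]U^\dag$. If this vanishes identically, Eq.~(\ref{equality}) gives $\lambda_Q=\lambda_C$. Otherwise, at some $U$ the nonnegative quadratic form $w_C(H_s)-w_Q(H_s)$ is not zero, and so it dominates $(b\cdot s)^2$ for some $b\ne0$. As $K$ is bounded, the one-dimensional Poincar\'e inequality bounds $\int(b\cdot\nabla f)^2\d x$ away from zero for admissible $f$. Hence $\lambda_Q<\lambda_C$ at $U$, and by continuity on an open set. \qed

In particular, for uniform inputs a classical memory is asymptotically optimal on every smooth family. For a completely unknown unitary, it is suboptimal whenever $\tau\ne I/d$.

For example, take $d=2$ and the entanglement fidelity with $\tau=(I+\vec r\cdot\vec\sigma)/2$, $r=|\vec r\,|<1$. At any point we can choose coordinates in which the $H_a$ are Pauli matrices along orthogonal axes, so that $K$ is the unit ball of $\mathbb R^k$. The lowest Dirichlet eigenvalue of this ball is $j_{k/2-1}^2$, where $j_n$ is the first positive zero of the Bessel function $J_n$. Eq.~(\ref{means}) gives $w_Q(\vec s\cdot\vec\sigma)=(1-r^2)|\vec s\,|^2$. Hence
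\begin{equation}\label{qubit}
\lim N^2E_Q(N)=(1-r^2)\times\begin{cases}\pi^2/4&k=1,\\ j_0^2\approx5.783&k=2,\\ \pi^2&k=3,\end{cases}
\end{equation}
whatever the prior and the shape of the family. For $k=3$ and $r=0$ this agrees with the known error $\sin^2[\pi/(N+3)]$ of optimal estimation \cite{bagan,onetoone}. On the other hand, $w_C(\vec s\cdot\vec\sigma)=(1-r^2)|\vec s\,|^2+r^2|\vec s_\perp|^2$, where $\vec s_\perp$ is the component orthogonal to $\vec r$. For $k=3$, slicing the ball into discs gives
\begin{equation}
\lim N^2E_C(N)\ge(1-r^2)\pi^2+r^2j_0^2 .
\end{equation}
The ratio of the two coefficients diverges as $r\to1$.

Another example is that of a phase shift, where the problem can be solved for every $N$. The solution checks Eq.~(\ref{qubit}) independently, and shows that the advantage starts from a single example.

\begin{proposition}[Phase shifts]
Let $U_\theta=\operatorname{diag}(1,e^{i\theta})$ with $\theta$ uniform, and take the entanglement fidelity with $\tau=(I+r\sigma_x)/2$, $0\le r<1$. For all $N\ge1$,
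\[
E_C(N)=\sin^2\frac\pi{2N+4},\qquad E_Q(N)=(1-r^2)\sin^2\alpha,
\]
where $\alpha\in[\frac\pi{2N+4},\frac\pi{2N+2})$ solves $\cot[(N+2)\alpha]=-r^2\tan\alpha$. If $r>0$, then $E_Q(N)<E_C(N)$.
\end{proposition}

\emph{Proof.} Any memory state has the form $\sum_{m=0}^Ne^{im\theta}\phi_m$, with $\sum_m\|\phi_m\|^2=1$. Write $W(I\otimes|\phi_m\>)=\|\phi_m\|W_m$, where $W_m$ is an isometry. The root of the average fidelity is the $L^2$ norm of the $\sE$-valued function $\Tr_\sH[\tau U_\theta^\dag W(I\otimes|\varphi_\theta\>)]$. Pairing it with a normalized function $\sum_{l=-1}^Ne^{il\theta}e_l$, we get
\[
\sqrt F=\max_{\{e_l\}}\sum_m\|\phi_m\|\operatorname{Re}\Tr[\tau A_m^\dag W_m],\qquad A_m=|0\>\<0|\otimes|e_m\>+|1\>\<1|\otimes|e_{m-1}\>.
\]
Each trace is at most $\|A_m\tau\|_1$. With $b_l=\|e_l\|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{tridiag}
F\le\max_{\sum b_l^2=1}\sum_{m=0}^N\|A_m\tau\|_1^2=\max_{\sum b_l^2=1}\frac14\sum_{m=0}^N\big[(b_m+b_{m-1})^2+r^2(b_m-b_{m-1})^2\big].
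\end{equation}
The bound is attained. Take $e_l=b_l|l\>$, and orthogonal $\phi_m$ with norms proportional to $\|A_m\tau\|_1$, as produced by parallel storage. Take for $W_m$ the polar isometries of $A_m\tau$, which have orthogonal ranges.

Eq.~(\ref{tridiag}) is a tridiagonal eigenvalue problem with positive off-diagonal entries. The vector $b_l=\cos[(2l-N+1)\alpha]$ solves its interior equations with eigenvalue $1-(1-r^2)\sin^2\alpha$. The two boundary equations reduce to the stated condition on $\alpha$. This vector is positive, so the eigenvalue is the largest. Since the maximizer for $r=0$ is not constant, the maximum is strictly larger for $r>0$.

For a classical memory, let $L_j$ be the Kraus operators of the channel applied on some outcome. Its fidelity with $U_\theta$ is
\[
\sum_j\big|\<0|L_j\tau|0\>+e^{-i\theta}\<1|L_j\tau|1\>\big|^2=c_0+c_1\cos(\theta-\hat\theta),\qquad 0\le c_1\le c_0 .
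\]
From $|\<a|L_j\tau|a\>|^2\le\frac12\<a|L_j\tau L_j^\dag|a\>$ we get $c_0\le1/2$. A mixture of $U_{\hat\theta}$ and $U_{\hat\theta+\pi}$ has fidelity $1/2+c_1\cos(\theta-\hat\theta)$ for every $r$. Hence $E_C$ does not depend on $r$. At $r=0$ it equals $E_Q$, by the theorem of Ref.~\cite{learning}. \qed

{\bf Remark (inversion).} In Lemmas \ref{lem:unc}--\ref{lem:machine} the examples enter only through $K$, and the target only through the generators on which $q$ is evaluated. If the target is $U^\dag$, these generators are $-UH_sU^\dag$. Theorem~\ref{thm:main} thus holds for inversion, with $w_X(UH_{\nabla f}U^\dag)$ in Eq.~(\ref{lambda}), and a quantum memory helps exactly when $U^\dag\tau U$ depends on $U$.

\subsection{Generalization to the $M>1$ case}\label{sec:many}

A classical record can be used forever, while a quantum memory is disturbed by each retrieval. Suppose that $M$ inputs are drawn independently from $\nu$, and that each output must be delivered before the next input arrives. Let $E^{(M)}(N)$ be the optimal single-copy error, averaged over the $M$ rounds. The next theorem shows that the advantage lasts for about $N^2$ rounds. A similar quadratic longevity is known for quantum reference frames \cite{degradation}, and the persistence of a learning advantage was considered in Ref.~\cite{mo}. The second part of our proof uses the chain-rule method of information-theoretic de Finetti theorems \cite{definetti}.

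\begin{theorem}[Duration of the advantage]\label{thm:many}
If $M\le N^{2-\beta}$ for a fixed $\beta>0$, then $N^2E^{(M)}(N)\to\int\lambda_Q\d p$. If $M/(N^2\log N)\to\infty$, then $N^2E^{(M)}(N)\to\int\lambda_C\d p$.
\end{theorem}

\emph{Proof.} A machine with one output can simulate any given round by generating the earlier inputs itself, and a classical record can be reused. Hence $E_Q\le E^{(M)}\le E_C$.

For the first claim, take the machine of Theorem~\ref{thm:main} with $4\gamma<\min\{\beta,1\}$. Replace $G$ by $G-I\otimes\Tr_\sH[\tau G]$, and repeat the same retrieval in every round. The subtracted term acts only on the memory, so it does not contribute to Eq.~(\ref{amplitude}). It cancels the first-order action of the input on the memory, and each round then changes the memory by $O(R^2/N^2)$ in trace norm. The error in a round is the expectation of a memory observable of norm $O(R^2/N^2)$. It therefore differs from the error in the first round by $O(MR^4/N^4)=o(N^{-2})$.

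For the second claim, consider any machine with average error $E=O(N^{-2})$. In each round feed it half of a purification of $\tau$, and measure output and reference with a fixed informationally complete POVM. Let $y_m$ be the outcome in round $m$. The states $\varphi(U)$ are polynomials of degree $N$ in the entries of $U$, so they span at most $(N+1)^{d^2}$ dimensions. The chain rule and Holevo's bound give
\[
\frac1M\sum_{m=1}^MI(U:y_m\,|\,y_1,\dots,y_{m-1})\le\frac{d^2\log(N+1)}M=:\eta^2 .
\]
Draw $m$ uniformly, and put $y=(m,y_1,\dots,y_{m-1})$. Given $U$ and $y$, round $m$ implements a channel with Choi operator $C_{U,y}$. Let $C_y=\mathbb E[C_{U,y}|y]$. Since $\tau>0$, the distribution of $y_m$ is an injective linear function of $C_{U,y}$. By Pinsker's inequality, $\mathbb E\|C_{U,y}-C_y\|^2=O(\eta^2)$.

We now define a machine with classical memory, which generates $y$ in advance and later applies $C_y$. The fidelity of a channel $C$ with $U$ is a fixed bilinear function $\Phi(C,\Gamma_U)$ of $C$ and of the Choi operator $\Gamma_U=|U\kk\bb U|$. The average loss of fidelity is therefore
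\[
\mathbb E\,\Phi(C_{U,y}-C_y,\Gamma_U)=\mathbb E\,\Phi(C_{U,y}-C_y,\Gamma_U-C_y),
\]
where we used $\mathbb E[C_{U,y}-C_y|y]=0$. The decomposition (\ref{split}), applied to $C_{U,y}$, shows that $\mathbb E\|\Gamma_U-C_{U,y}\|^2=O(E)$. Hence $E_C\le E+O(\eta\sqrt E+\eta^2)$, and the last term is $o(N^{-2})$ by assumption. \qed

\section{Optimal learning for worst-case inputs}\label{sec:worst}

Nonuniform inputs matter even when nothing is known about the input, because the worst case need not be uniform. Let $E_X^{\rm wc}(N)$ be the infimum, over machines of type $X$, of the largest error over $U\in\fam$ and $\psi\in\sH\otimes\sH$. For $\tau>0$, let $\lambda_X(U,\tau)$ be the eigenvalue (\ref{lambda}) with the weights (\ref{means}).

\begin{theorem}[Optimal worst-case error]\label{thm:worst}
The function $\lambda_X(U,\tau)$ is concave in $\tau$, and
\begin{equation}
\lim_{N\to\infty}N^2E_X^{\rm wc}(N)=\sup_{U\in\fam}\ \sup_{\tau>0}\ \lambda_X(U,\tau).
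\end{equation}
\end{theorem}

\emph{Proof.} The lower bound follows from Lemma~\ref{lem:local}, applied to a purification of $\tau$, and from continuity in $U$.

For the upper bound fix $U$. If $\psi$ has marginal $\tau$, then $q_\psi(L)=\Tr[\tau L^\dag L]-|\Tr[\tau L]|^2$. Hence the integral in Eq.~(\ref{cost}) is a nonnegative, continuous, and concave function $c_{f,Y}(\tau)$ on the set of all density matrices. Let $\Lambda(\tau)=\inf_{f,Y}c_{f,Y}(\tau)$, with $Y=0$ if $X=C$. This function is concave, and by Eq.~(\ref{choice}) it equals $\lambda_X(U,\tau)$ for $\tau>0$. Since $\Lambda((1-t)\tau+tI/d)\ge(1-t)\Lambda(\tau)$, singular states do not increase its supremum.

A machine can choose the pair $(f,Y)$ at random from a finite list. Its cost is then affine in the mixture, and concave and continuous in $\tau$ on a compact convex set. By the minimax theorem, for every $\eta>0$ some finite mixture has cost below $\sup_{\tau>0}\lambda_X(U,\tau)+\eta$ on all inputs. The same mixture is admissible and obeys the same bound in a neighborhood of $U$. As Lemma~\ref{lem:machine} is uniform in $\psi$, the two-stage construction in Theorem~\ref{thm:main} completes the proof. \qed

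If $\fam$ is a group, concavity allows us to take $\tau$ invariant, and the two coefficients coincide. The situation is different for Grover's oracle with an arbitrary marked state, a continuous version of the example proposed in Ref.~\cite{learning}. (The related problem in which one is given copies of the marked state is treated in Ref.~\cite{reflections}.)

\begin{corollary}[Grover's reflections]
For the family $U=I-2|\omega\>\<\omega|$, with $\omega$ an arbitrary unit vector in $\mathbb C^d$,
\begin{equation}
\lim N^2E_C^{\rm wc}(N)=j_{d-2}^2,\qquad \lim N^2E_Q^{\rm wc}(N)=\frac{4\,j_{d-2}^2}{(1+\sqrt{d-1})^2}.
\end{equation}
\end{corollary}

\emph{Proof.} The generators are $H_v=|v\>\<\omega|+|\omega\>\<v|$, with $v\perp\omega$. The largest eigenvalue of $H_v$ is $\|v\|$. So $K$ is the unit ball of $\mathbb R^{2d-2}$, whose lowest Dirichlet eigenvalue is $j_{d-2}^2$. The function $\lambda_X(U,\cdot)$ is invariant under conjugation by the unitaries that commute with $|\omega\>\<\omega|$. By concavity we may then take
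\[
\tau=t|\omega\>\<\omega|+t'(I-|\omega\>\<\omega|),\qquad t+(d-1)t'=1 .
\]
Eq.~(\ref{means}) gives $w_C(H_v)=(t+t')\|v\|^2$ and $w_Q(H_v)=4\|v\|^2/(1/t+1/t')$. The supremum of $t+t'$ is $1$. By the Cauchy--Schwarz inequality, the minimum of $1/t+1/t'$ is $(1+\sqrt{d-1})^2$. \qed

For $\tau=I/d$ the same computation gives $2j_{d-2}^2/d$ for both kinds of memory. The channel fidelity thus hides an advantage that grows as $d/4$ in the worst case.

\section{Conclusions}\label{sec:concl}

We found the asymptotically optimal machine for learning a unitary from any smooth compact family, for any nondegenerate input distribution and for worst-case inputs. For a given distribution, measure-and-rotate is optimal at leading order exactly when the average output carries no information about the unitary. Otherwise a coherent machine does better, by moving its errors towards the rare inputs, and it can keep doing so for nearly $N^2$ rounds.

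Our general results concern the leading order at fixed dimension, and they do not cover finite families, such as the oracles that mark one element of a fixed basis. It remains to find the optimal fidelity at finite $N$ beyond the case of phase shifts, and to describe the passage from $\lambda_Q$ to $\lambda_C$ when $M$ is comparable with $N^2$.

\end{document}
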